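# Towards a Short Proof That Mask-Reconstruction Pretraining Captures Every Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorem 1 of Pan, Zhou and Yan (2023) states that mask-reconstruction pretraining on multi-view data learns every feature, that each kernel learns at most one, and that each feature goes to a kernel that was among the best aligned with it at initialization. We show that the theorem is false as printed, whatever the training rule, because different features have the same best kernel. A proof at full strength therefore cannot exist. We give short, self-contained proofs of a corrected statement. In the Teacher-Student framework, every feature gets a kernel of its own if kernels are frozen at the activation threshold. In the MAE framework with polynomially small initialization, training produces the greedy matching between features and kernels. There the printed conclusion holds for almost all features, and for all of them in a wider network.

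## 1 Introduction

Mask-reconstruction pretraining (MRP) hides some patches of an input and trains a network to predict either their pixels, as in MAE (He et al., 2022), or a teacher's output, as in data2vec (Baevski et al., 2022). Pan, Zhou and Yan (2023), henceforth PZY, analyze both variants for a two-layer convolutional encoder. The proof of their feature learning theorem uses an eight-part induction hypothesis, six error terms, two training stages and an imported comparison lemma. This note asks which parts of that theorem are true and how briefly they can be proved.

**Contributions.** Firstly, a birthday argument shows that the printed conclusion holds with probability at most $e^{-\Omega(\sqrt k)}$, where $k$ is the number of classes (Proposition 1). For the Teacher-Student update, choosing different winning kernels does not repair it, even on noiseless data (Proposition 2).

Secondly, we prove a corrected theorem for both frameworks (Theorem 1). The Teacher-Student proof has one stage and rests on two telescoping inequalities. The MAE proof follows each correlation through a scalar recursion. Only elementary probability is imported.

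Not all of our changes are forced by the counterexamples. The main exception is that for MAE we need the initialization scale to be at most $k^{-C}$, whereas PZY allow $O(k^{-1/2})$. Section 4.2 lists the differences. We do not treat their downstream result, Theorem 2.

## 2 Related Works

**MRP analysis.** The data model and the activation are due to Allen-Zhu and Li (2020), and the two updates to PZY. Later theories of masking, such as Zhang et al. (2026) and Medina Moreira et al. (2026), study other models. We know of no other proof or correction of the PZY theorem.

**Feature learning dynamics.** The mechanisms we use are known in other settings. Comparing power-type recursions while bounding noise correlations by induction is the method of Allen-Zhu and Li. Splitting a weight into signal and noise increments is in the spirit of Cao et al. (2022). Şimşek et al. (2024) show that decoupled neurons choose their nearest feature and cover all features by coupon collecting.

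Greedy selection from the initial correlations appears in Ben Arous et al. (2024) and Ren et al. (2025). The latter also use polynomially small initialization and the deflation effect of Ge et al. (2021). Yarotsky et al. (2026) obtain greedy matching from escape times in tensor gradient flow. We borrow these ideas but use no theorem from these papers.

## 3 Problem Setup

Throughout, $k$ is large and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log k$. We write $u_+=\max(u,0)$ and $\Delta x=x^{(t+1)}-x^{(t)}$. The average over the $N$ i.i.d. training samples is $\hat{\mathbb E}$.

### 3.1 Multi-View Data Distribution

There are orthonormal features $v_1,\dots,v_{2k}\in\mathbb R^d$, two for each class.

**Definition 1.** A sample has a uniform label and $P$ patches. Both features of its class are present, and each other feature is present independently with probability $s/k$. Present features occupy disjoint sets $\mathcal P_j$ of $C_p$ patches each. The remaining patches are *background*. The patches are
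$$x_p=z_jv_j+\tilde x_p\ \ (p\in\mathcal P_j),\qquad x_p=\tilde x_p\ \ (\text{background}),\qquad \tilde x_p=\sum_i\alpha_{pi}v_i+\xi_p .$$
Here $\alpha_{pi}\in[0,\gamma]$. The $\xi_p$ are independent centered Gaussians, with covariance $\sigma_\xi^2I$ on feature patches and $\gamma^2k^2I/d$ on background.

Off-class features have $C_pz_j\in[\Omega(1),0.4]$. Own-class features have $C_pz_j\in[1,O(1)]$, except that with probability $\mu$ a random one of the two is *weak*, with $z_j=\Theta(k^{-0.01})$. Absent features have $z_j=0$ and $\mathcal P_j=\emptyset$.

We fix two points that PZY leave informal. A feature has the same coefficient on all its patches, which is how their proof uses "uniformly distributed". Also, the law of $(z_j)$ is invariant under permuting classes and swapping the two features of a class.

Put $\nu=\Pr(z_j>0)=\Theta(s/k)$, and let $z$ have the law of $z_j$ given $z_j>0$.

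### 3.2 Mask-Reconstruction Pretraining Framework

The encoder has $n=km$ kernels $w_r$, initialized independently from $\mathcal N(0,\sigma^2I)$. Let $u_{rp}=\langle w_r,x_p\rangle$. The activation is
$$\phi(u)=\frac{u_+^q}{q\varrho^{q-1}}\ \ (u\le\varrho),\qquad \phi(u)=u-\varrho'\ \ (u\ge\varrho),\qquad \varrho'=(1-1/q)\varrho .$$
Each patch is kept with probability $\theta\in(0,1)$, and $\beta=1/\theta-1$. After averaging over masks, PZY work with the following updates.

**Teacher-Student.** Let $\tau_t\ge1+\beta/C_p$ be bounded and nonincreasing. Then
$$\Delta w_r=\eta\,\hat{\mathbb E}\sum_p\Big[\sum_{p'}\big(\phi(\tau_tu_{rp'})-\phi(u_{rp'})\big)-\beta\phi(u_{rp})\Big]\phi'(u_{rp})\,x_p. \tag{1}$$

**MAE.** Let $\psi(u)=\phi(u)+u\phi'(u)$. Then
$$\Delta w_r=\eta\,\hat{\mathbb E}\sum_p\psi(u_{rp})\,\mathrm{res}_p,\qquad \mathrm{res}_p=x_p-\frac1\theta\sum_{r'}\phi(u_{r'p})w_{r'}. \tag{2}$$
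Update (2) is the one for which PZY state their MAE theorem in their Appendix H. It differs from the exact gradient of their loss, about which we prove no positive result.

## 4 Main Results

**Assumption 1.** The numbers $q\ge3$, $\theta$ and $C_p$ are constants, and $\eta\le1$. Both $N$ and $1/\sigma$ are at most polynomial in $k$, and
$$\sigma=O(k^{-1/2}),\quad \sigma^{q-2}\le 1/k,\quad \gamma=\tilde O(\sigma/k),\quad P\le\sigma^{1/2-q},\quad N,\sqrt d\ge k\sigma^{1-q}.$$
The numbers $s\ge\log^4k$ and $1/\varrho\ge\log k$ are polylogarithmic, $\sigma_\xi\sqrt d\le s^{-3}$, and $\log^5k\le m\le k^2$.

The displayed conditions follow from those of PZY. The last sentence gives explicit sizes to their unspecified polylogarithms and extends their range $m\le\sqrt k$.

Call $a_{rj}=\langle w_r,v_j\rangle$ a *score*. The scores form a matrix whose rows are kernels and whose columns are features. Let $\Lambda_j=\max_r(a_{rj})_+$. For a feature $j$ and a set $\mathcal S_j$ of kernels, consider these properties at time $T$:

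- **(a)** $\Lambda_j^{(0)}=\tilde\Theta(\sigma)$ and $\Lambda_j^{(T)}\in[1/\mathrm{polylog}(k),\tilde O(1)]$, and the latter maximum is attained in $\mathcal S_j$.
- **(b)** $a_{ri}^{(T)}\le\tilde O(\sigma)$ for all $r\in\mathcal S_j$ and $i\ne j$.
- **(c)** $a_{rj}^{(T)}\le\tilde O(\sigma)$ for all $r\notin\mathcal S_j$.

Theorem 1 of PZY asserts that, with high probability, (a)–(c) hold for all $j$ at a time $T=\mathrm{poly}(k)/\eta$, with $\mathcal S_j$ equal to
$$\mathcal M_j=\{r:a_{rj}^{(0)}\ge(1-\delta)\Lambda_j^{(0)}\},\qquad \delta=O(1/\log k).$$

### 4.1 Why the Statement Must Change

**Proposition 1.** *Let $m\le k$. For any training rule, the probability that (a) and (b) hold for all $j$ with $\mathcal S_j=\mathcal M_j$ is at most $e^{-\Omega(k/m)}$.*

PZY's induction treats the sets $\mathcal M_j$ as disjoint. But all $2k$ features draw from one pool of at most $k^{3/2}$ kernels, so the sets overlap.

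**Proposition 2.** *Run (1) on noiseless data ($\gamma=\sigma_\xi=0$) with $\sigma\le1/k$ and $m\le\sqrt k$. With probability $1-o(1)$, there is no time $T$ and no choice of sets $\mathcal S_j$ for which (a) and (b) hold for all $j$.*

The cause is the offset $\varrho'$, which PZY drop in their convergence stage. It keeps the first successful kernel growing while the others are still small. Both propositions are proved in Appendix E.

### 4.2 Feature Learning Process of Pretraining

Fix $\delta$ with $\log^{-2}k\le\delta=O(1/\log k)$.

Under (1), kernels do not interact, and the features compete within each kernel. We therefore take the maximum along rows:
$$\mathcal R_j=\{r:a_{rj}^{(0)}\ge(1-\delta)\max\nolimits_i a_{ri}^{(0)}\}.$$
In view of Proposition 2, we *freeze* kernel $r$ once $\tau_tu_{rp}\ge\varrho$ on some training patch. This rule uses neither the labels nor the feature vectors.

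Under (2), there is competition along both rows and columns. Scan the initial scores in decreasing order, and accept $(r,j)$ if no accepted pair uses row $r$ or column $j$. This *greedy matching* assigns distinct kernels $\pi(j)$ to the features.

**Theorem 1.** *Under Assumption 1, the following hold with probability $1-O(1/k)$.*

**1) Teacher-Student framework.** *Suppose $P\gamma^{q-1}\le1$. Run (1) with freezing for any $T\ge k\sigma^{2-2q}/\eta$ steps. Then (a) and (c) hold for all $j$ with $\mathcal S_j=\mathcal R_j$. The bound in (b) holds for every kernel that lies in only one of these sets. Every feature $j$ has such a kernel, with $a_{rj}^{(T)}=\Theta(\varrho)$.*

**2) MAE framework.** *Suppose $q\ge4$ and $\sigma\le k^{-C}$, for a sufficiently large constant $C=C(q)$. Run (2) for $T=\lceil k\sigma^{1-q}/\eta\rceil$ steps. Then (a)–(c) hold for all $j$ with $\mathcal S_j=\{\pi(j)\}$, and $\Lambda_j^{(T)}=\sqrt\theta+o(1)$.*

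A given kernel lies in two sets $\mathcal R_j$ with probability $O(\delta\log k)$ (Lemma 2). With $\delta=\log^{-2}k$, part 1 thus gives (b) for all but a vanishing fraction of kernels. Part 2 recovers the printed statement as follows.

**Corollary 1.** *In the setting of part 2, each given feature satisfies (a)–(c) with $\mathcal S_j=\mathcal M_j$ with probability $1-O(\log^4k/m+1/k)$. If $m\ge k\log^5k$, all features do so simultaneously with probability $1-o(1)$.*

By Proposition 1, this width is optimal up to logarithmic factors.

**Comparison to the printed theorem.** Proposition 1 forces a change in the sets or the width. Proposition 2 forces a further change for Teacher-Student, at least in the noiseless case, and freezing is the one we chose. We have not shown the following to be necessary:

- the condition $\sigma\le k^{-C}$ in part 2;
- the exception for kernels in two sets $\mathcal R_j$ in part 1;
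- the condition $P\gamma^{q-1}\le1$ in part 1, which is automatic when $\sigma\ge k^{-3}$;
- the conventions fixed in Section 3.1 and Assumption 1.

## 5 Conclusion

The feature learning theorem of PZY fails as printed, but its central message, that pretraining misses no feature, holds in the forms proved here. Whether the MAE result extends to $\sigma=\Theta(k^{-1/2})$ is left open.

## A Outline of Appendix

Appendix B contains all the probability needed for Theorem 1. Appendices C and D prove its two parts deterministically. Appendix E proves the two propositions.

## B Some Technical Results

Write $f=O^*(g)$ or $f\lesssim g$ if $|f|\le k^{O(1)}g$, with an exponent depending only on $q$. Let $\mathcal U$ consist of the features and the *noise directions* $\xi_p/\|\xi_p\|$ of all training patches. For MAE, take $\zeta\sim\mathcal N(0,\sigma^2\sigma_\xi^2d)$ independent of $z$, and define
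$$R(z,c)=z-c\,\phi(zc)/\theta,\qquad F(a,c)=C_p\nu\,\mathbb E[\psi(za+\zeta)R(z,c)].$$
Note that $\psi$ is Lipschitz, with $0\le\psi'(u)\le(q+1)(u_+/\varrho)^{q-1}$.

**Lemma 1 (Concentration).** *The following hold with probability $1-k^{-\omega(1)}$.*

*(i) Each sample has $O(s)$ feature patches. We have $\|\xi_p\|\le2s^{-3}$ on these and $\|\xi_p\|=\tilde O(\sigma)$ on background. For distinct $e,e'\in\mathcal U$,*
$$|\langle w_r^{(0)},e\rangle|\le\sigma\log k,\qquad |\langle e,e'\rangle|=\tilde O(\sigma/k^2),\qquad |\langle\tilde x_p,e\rangle|=\tilde O(\sigma/k).$$
*The last bound has one exception: it is $O(1)$ when $e$ is the noise direction of that same patch.*

*(ii) Each feature is present, and is present without being weak, in a fraction $\Theta(\nu)$ of the samples. Up to factors $1+O(1/s)$, we have $\hat{\mathbb E}z_j^{2q}=\mu_1$, and $\hat{\mathbb E}z_i^qz_j^q=\mu_2$ for $i,j$ in different classes. Here $\mu_1=\Theta(\nu)$ and $\mu_2=\Theta(\nu^2)$ do not depend on $i,j$. For the two features of one class, $\hat{\mathbb E}z_i^qz_j^q=O(1/k)$.*

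*(iii) Uniformly in $r$, $j$, $|a|\le2$ and $c\in[0,2]$,*
$$\hat{\mathbb E}\sum_{p\in\mathcal P_j}\psi\big(z_ja+\langle w_r^{(0)},\xi_p\rangle\big)R(z_j,c)=F(a,c)+O^*\big(\sigma(|a|+\sigma)^q\big).$$

*Proof.* Assumption 1 gives $N,\sqrt d\ge k^2/\sigma$. Parts (i) and (ii) follow from Gaussian and Chernoff tail bounds and a union bound over polynomially many events.

For (iii), condition on $w_r^{(0)}$, whose norm is $\sigma\sqrt d\,(1+\tilde O(d^{-1/2}))$. The variables $\langle w_r^{(0)},\xi_p\rangle$ are then Gaussian, and truncating them at $\pm\sigma$ has a superpolynomially small effect. The truncated summands are $O^*((|a|+\sigma)^q)$ and $O(1)$-Lipschitz in $(a,c)$. Apply Hoeffding's inequality on a grid of mesh $\sigma^{q+1}$, using $N^{-1/2}\le\sigma$. ∎

Let $Q$ be the standard Gaussian tail. Since $-Q'(x)/Q(x)=O(1+x)$ for $x\ge0$,
$$Q((1-\delta)x)\le e^{O(\delta\log k)}Q(x)=O(Q(x))\qquad\text{for }1\le x=O(\sqrt{\log k}). \tag{3}$$
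Define $\lambda=\Theta(\sigma\sqrt{\log k})$ by $Q(\lambda/\sigma)=\log^2k/n$. Call $(r,j)$ a *ticket* if $a_{rj}^{(0)}\ge\lambda$.

**Lemma 2 (Initialization).** *With probability $1-O(1/k)$:*

*(i) Every feature $j$ has a private kernel $r$, meaning that $(1-\delta)a_{rj}^{(0)}\ge\lambda>a_{ri}^{(0)}$ for all $i\ne j$. Every pair $(\pi(j),j)$ is a ticket.*

*(ii) Every kernel has an initial score above $2\sigma$ and lies in $O(\log^2k)$ of the sets $\mathcal R_j$.*

*(iii) Any two initial scores differ by at least $\sigma k^{-9}$.*

*Moreover, a given kernel lies in two sets $\mathcal R_j$ with probability $O(\delta\log k)$.*

*Proof.* The initial scores are i.i.d. $\mathcal N(0,\sigma^2)$.

(i) By (3), the kernels are private for $j$ independently, each with probability $\Omega(\log^2k/n)(1-2\log^2k/m)$. So one exists except with probability $e^{-\Omega(\log^2k)}$. While the greedy scan is among tickets, no other feature can take this kernel. Hence $j$ is matched through a ticket.

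(ii) Choose $x$ with $Q(x)=\log^2k/k$. Except with probability $e^{-\Omega(\log^2k)}$, a row has an entry above $\sigma x$ and, by (3), only $O(\log^2k)$ entries above $(1-\delta)\sigma x$.

(iii) There are $O(k^8)$ pairs, and each fails with probability $O(k^{-9})$.

Finally, condition on the row maximum $\sigma x$, where $x$ is in the range of (3) with probability $1-O(1/k)$. A second entry exceeds $(1-\delta)\sigma x$ with probability $O(\delta\log k)\,kQ(x)$, and $\mathbb EQ(x)=1/(2k+1)$. ∎

Appendices C and D assume the events of both lemmas. In particular $\lambda\le\Lambda_j^{(0)}\le\sigma\log k$, which is the first claim in (a).

## C Proof of Theorem 1 under the Teacher-Student Framework

Fix a kernel and drop the index $r$. Until it freezes, (1) involves only the polynomial part of $\phi$. With $\eta'=\eta/(q\varrho^{2q-2})$ and $H=\sum_p(u_p)_+^q$, it reads
$$\Delta w=\eta'\,\hat{\mathbb E}\sum_pg_px_p,\qquad g_p=\big[(\tau_t^q-1)H-\beta(u_p)_+^q\big](u_p)_+^{q-1}.$$
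Split this into signal and noise. Set $y_j^{(0)}=a_j^{(0)}$, $\ell^{(0)}=0$ and
$$\Delta y_j=\eta'\,\hat{\mathbb E}\sum_{p\in\mathcal P_j}g_pz_j,\qquad \Delta\ell=\eta'\,\hat{\mathbb E}\sum_pg_p\tilde x_p .$$
Then $w=w^{(0)}+\sum_j(y_j-y_j^{(0)})v_j+\ell$.

Let $Y=\max_jy_j$, with initial value $Y_0\in[2\sigma,\sigma\log k]$. Let $\bar y_j=\max(y_j,\sigma)$ and $J=\{j:r\in\mathcal R_j\}$. We show by induction, up to and including the freezing time, that
$$\sigma\le Y\le1,\qquad \max_{j\notin J}y_j\le\sigma\log^4k,\qquad \min_jy_j\ge-\sigma\log^4k,\qquad \max_{e\in\mathcal U}|\langle\ell,e\rangle|\le\sigma k^{-1/5}. \tag{4}$$
This holds initially. Assume it has held so far.

**Pre-activations.** Since $|J|=\tilde O(1)$, we have $\sum_j|a_j|=\tilde O(k\sigma+Y)$. By Lemma 1(i), $|\langle w,e\rangle|\le2\sigma\log k$ for every noise direction $e$. Therefore
$$u_p=z_jy_j+O(\sigma/s^2)\ \ (p\in\mathcal P_j),\qquad |u_p|=\tilde O(\sigma^2+\gamma Y)\ \ (\text{background}). \tag{5}$$
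So the largest $u_p$ in the training set is $\Theta(Y)$. Thus $Y=O(\varrho)$ before freezing and $Y=\Omega(\varrho)$ at freezing. The two bounds on $P$ give, for each sample,
$$\sum_{\text{background}}|u_p|^q=\tilde O(\sigma^{q+1/2}+\gamma Y^q),\qquad \sum_p(u_p)_+^{q-1}=\tilde O(\sigma^{q-3/2}+Y^{q-1}). \tag{6}$$

**Feature correlations.** By (5) and (6),
$$H=C_p\sum_i(z_iy_i)_+^q+O(Y^q/s)=O(sY^q),$$
and $(u_p)_+^{q-1}=(z_jy_j)_+^{q-1}+O(\bar y_j^{q-1}/s^2)$ on $\mathcal P_j$. Averaging with Lemma 1(ii) gives
$$\Delta y_j=\eta'\big(A(y_j)_+^q+B\big)(y_j)_+^{q-1}+O(h\,\bar y_j^{q-1}/s),$$
where
$$A=C_p\big(C_p(\tau_t^q-1)-\beta\big)\mu_1,\qquad B=C_p^2(\tau_t^q-1)\mu_2\sum_i(y_i)_+^q,\qquad h=\eta'(AY^q+B).$$
Here $A=\Theta(s/k)$, because $C_p(\tau_t^q-1)\ge q\beta$. The correction to $B$ from the class of $j$ is $O(Y^q/k)$, which is included in the error term.

The quantity $h$ does not depend on $j$, and
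$$\Delta Y\ge(1-O(1/s))\,hY^{q-1},\qquad |\Delta y_j|\le(1+O(1/s))\,h\,\bar y_j^{q-1}.$$
Relative steps are small, since $hY^{q-2}=\tilde O(1/k)$. So $Y$ increases and stays $O(\varrho)$, and
$$\Delta(Y^{2-q})\le-(1-O(1/s))(q-2)h,\qquad \Delta(\bar y_j^{2-q})\ge-(1+O(1/s))(q-2)h .$$
Summing the first inequality over time gives
$$(q-2)\sum_th\le(1+O(1/s))\,Y_0^{2-q}. \tag{7}$$
For $j\notin J$ we have $\bar y_j^{(0)}\le(1-\delta)Y_0$, so summing the second gives
$$\bar y_j^{2-q}\ge\big((1-\delta)^{2-q}-1-O(1/s)\big)Y_0^{2-q}\ge\tfrac\delta2\,Y_0^{2-q}.$$
Hence $y_j\le2Y_0/\delta\le2\sigma\log^3k$.

For the lower bound on any $y_j$, a step from above $\sigma$ stays positive. By (7), the steps taken from $y_j\le\sigma$ have total length $O(\sigma)$. This proves the first three parts of (4).

**Noise correlations.** We have $|g_p|=O(H(u_p)_+^{q-1})$. Also $\hat{\mathbb E}H=\tilde O(\sigma^q+Y^q/k)$, because only a fraction $\tilde O(1/k)$ of the samples contain a feature of $J$. By Lemma 1(i) and (6),
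$$|\langle\Delta\ell,e\rangle|\le\eta'\,\tilde O\Big(\frac\sigma k\Big(\sigma^q+\frac{Y^q}k\Big)\big(\sigma^{q-3/2}+Y^{q-1}\big)+\frac{Y^{2q-1}}N\Big)\le\tilde O\Big(\frac{\sigma^{5/2}}{Y^2}+\frac\sigma k\Big)\Delta Y .$$
The second inequality uses $\Delta Y\ge\eta'Y^{2q-1}/k$, $Y\ge\sigma$, $q\ge3$ and $N\ge k^2/\sigma$. Since $\sum_t\Delta Y/Y^2=O(1/\sigma)$, the total is $\tilde O(\sigma^{3/2}+\sigma/k)\le\sigma k^{-1/5}$. This completes the induction.

**Conclusion.** We have $h\ge\eta\sigma^q/k$, and (7) gives $\sum_th\le\sigma^{2-q}$. So the kernel freezes within $k\sigma^{2-2q}/\eta$ steps. Its largest score is then $\Theta(\varrho)$, and its scores outside $J$ are $\tilde O(\sigma)$. This gives (c), the upper bound in (a), and (b) when $|J|=1$.

A private kernel of $j$ has $J=\{j\}$, so its score on $j$ is $\Theta(\varrho)$. Together with (c), this gives the rest of (a). ∎

## D Proof of Theorem 1 under the MAE Framework

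Choose $C$ so large that $\sigma^{1/(2q)}$ dominates each of the finitely many factors $k^{O(1)}$ below. Put
$$c_j=a_{\pi(j)j},\qquad \sigma_1=\sigma^{1-1/(2q)},\qquad \kappa=\nu\varrho^{1-q}.$$
The pair $(\pi(j),j)$, its row and its column become *active* at the first time that $c_j\ge\sigma_1$. Anything not yet active is *dormant*. Let $F_0$ be $F$ with $\zeta=0$. The bound on $\psi'$ gives
$$|F(a,c)-F_0(a,c)|=O\big(\kappa\sigma(a_++\sigma)^{q-1}\big). \tag{8}$$

We prove by induction on $t\le T$ that
$$\sigma\le c_j\le2\ \text{ for all }j,\qquad |\langle w_r,e\rangle|\le k^5\sigma\ \text{ for all other }(r,e)\in[n]\times\mathcal U. \tag{9}$$
This holds initially. Assume it has held so far. The estimates below then apply to every step up to and including the next one.

### D.1 The update and its approximation

Let $b_r=c_j$ if $r=\pi(j)$, and $b_r=\sigma$ if $r$ is unmatched. By (9) and Lemma 1(i),
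$$u_{rp}=z_ja_{rj}+\langle w_r,\xi_p\rangle+O^*(\sigma b_r)\ \ (p\in\mathcal P_j),\qquad u_{rp}\lesssim\sigma b_r\ \ (\text{background}).$$
Hence $\sum_p\psi(u_{rp})\lesssim b_r^q$. Also $u_{rp}\lesssim\sigma$ unless $r=\pi(j)$ and $p\in\mathcal P_j$ for some $j$.

It follows that $\langle\mathrm{res}_p,v_j\rangle=R(z_j,c_j)+O^*(\sigma)$ for $p\in\mathcal P_j$. Every other $\langle\mathrm{res}_p,e\rangle$ is $O^*(\sigma)$, apart from the exceptional patch of Lemma 1(i), which has weight $1/N\le\sigma$. Therefore
$$\Delta a_{rj}=\eta\,\hat{\mathbb E}\sum_{p\in\mathcal P_j}\psi(u_{rp})R(z_j,c_j)+O^*(\eta\sigma b_r^q), \tag{10}$$
and $\Delta\langle w_r,e\rangle\lesssim\eta\sigma b_r^q$ for noise directions $e$.

In a dormant row, $\sigma b_r^q\le\sigma^{q+1/2}$. As $\eta T\lesssim\sigma^{1-q}$, the noise correlations of such a row have moved by only $O^*(\sigma^{3/2})$. Lemma 1(iii) then turns (10) into
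$$\Delta a_{rj}=\eta F(a_{rj},c_j)+O^*\big(\eta\sigma^{1/2}(|a_{rj}|+\sigma)^q\big)\qquad(\text{row }r\text{ dormant}). \tag{11}$$

### D.2 Scores in a dormant row and a dormant column

Here $R(z,c_j)=z+O^*(\sigma)$, so in (11) we may replace $F(a,c_j)$ by $f(a)=F(a,0)$. The function $f$ is nonnegative and nondecreasing. On $[\sigma,\sqrt\sigma]$ it satisfies $f(a)=\Theta(\kappa a^q)$ and $f'(a)=O(\kappa a^{q-1})$. Define the remaining escape time
$$\Gamma(a)=\int_a^{\sqrt\sigma}\frac{dx}{f(x)}=O(a^{1-q}/\kappa).$$
A step from $a\in[2\sigma,\sigma_1]$ changes $\Gamma(a)$ by $-\eta(1+O^*(\sigma^{1/2}))$. So once a score reaches $2\sigma$ it increases, and $\Gamma(a)+\eta t$ is conserved up to a total error $O^*(\sigma^{3/2-q})$.

Matched scores start above $\lambda\ge4\sigma$, and $\Gamma(\sigma)=o(\eta T)$. Hence every matched pair is active by time $T/3$.

Now let $(r,j)$ be unmatched. By the greedy rule, it shares a row or column with a matched score $c_i$ that started higher. That pair is dormant as long as row $r$ and column $j$ are. When $a_{rj}$ is first at least $2\sigma$, it is at most $\max(a_{rj}^{(0)},3\sigma)\le c_i^{(0)}-\sigma k^{-9}$, by Lemma 2(iii). From then on, conservation gives
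$$\Gamma(a_{rj})\ge\Gamma(a_{rj})-\Gamma(c_i)\ge\frac{\sigma k^{-9}}{f(\sigma\log k)}-O^*(\sigma^{3/2-q})\ge\frac{\sigma^{1-q}}{k^{10}\kappa}.$$
As $q\ge4$, this yields $a_{rj}\le k^4\sigma$. Since $f\ge0$, we also have $a_{rj}\ge-2\sigma\log k$.

### D.3 Matched scores after activation

Let $c=c_j$ and $g(c)=F_0(c,c)$. By (8), (10) and Lemma 1(iii),
$$\Delta c=\eta g(c)+O^*(\eta\sigma c^{q-1}).$$
For $\sigma_1\le c\le\sqrt\theta/2$ we have $3z/4\le R(z,c)\le z$ and $\psi(c)\ge c^q$. So $\Delta c=\Theta(\eta\nu\psi(c))$, and $c$ crosses this range in $O^*(\sigma_1^{1-q}/\eta)$ steps.

For $c\in[\sqrt\theta/2,2]$ and $z$ not weak,
$$\psi(zc)=2zc-\varrho',\qquad R(z,c)=c\varrho'/\theta-(c^2/\theta-1)z. \tag{12}$$
Thus $g(c)/(2C_p\nu\,\mathbb Ez^2)$ and its derivative are within $o(1)$ of $c(1-c^2/\theta)$ and its derivative. On this interval $g$ therefore has a unique zero $c_*=\sqrt\theta+o(1)$, and $g(c)=\Theta(\nu)(c_*-c)$.

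So $c$ stays in the interval. After $\tilde O(k/\eta)$ further steps it has *settled*, meaning that $c-c_*\lesssim\sigma$ from then on. The passage from activation to settling takes $O^*(\sigma^{5/4-q}/\eta)=o(T)$ steps.

### D.4 Other correlations in an active row

Let $r=\pi(j)$, $e\in\mathcal U\setminus\{v_j\}$ and $\chi=\langle w_r,e\rangle$. The term $r'=r$ in (2) contributes $-\eta G\chi$ to $\Delta\chi$, where
$$G=\theta^{-1}\hat{\mathbb E}\sum_p\psi(u_{rp})\phi(u_{rp})\in[0,O(\nu)].$$
The rest of $\langle\mathrm{res}_p,e\rangle$ is $\tilde O(\sigma/k)$ on $\mathcal P_j$ and on background, where $\hat{\mathbb E}\sum\psi(u_{rp})=O(\nu\psi(c_j))$. It is $O(1)$ on the other feature patches, where $\psi(u_{rp})\lesssim\sigma^q$. The exceptional patch adds a negligible $O^*(c_j^q/N)$. Hence
$$\Delta\chi=-\eta G\chi+\eta\nu\psi(c_j)\,\tilde O(\sigma/k)+O^*(\eta\sigma^q).$$

Until $c_j$ reaches $\sqrt\theta/2$, we have $\eta\nu\psi(c_j)=O(\Delta c_j)$. In that period $|\chi|$ therefore grows by at most $\tilde O(\sigma/k)+O^*(\sigma^{5/4})\le\sigma$.

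Afterwards $G=\Theta(\nu)$, so $|\chi|$ contracts by a factor $1-\Omega(\eta\nu)$ whenever it exceeds $\sigma$. After $\tilde O(k/\eta)$ steps it stays below $2\sigma$.

### D.5 Scores in a dormant row and an active column

Let $a=a_{rj}$. By (11), $a$ moves by $O^*(\sigma^{5/4})$ between the activation and the settling of $c_j$. After that, (8) and (11) give
$$\Delta a=\Theta(\eta\kappa)\,a_+^q\,\mathbb E[z^qR(z,c_*)]+O\big(\eta\kappa\sigma(a_++\sigma)^{q-1}\big). \tag{13}$$

We claim that $\mathbb E[z^qR(z,c_*)]\le-\Omega(\varrho/s)$. Weak values of $z$ contribute $O(k^{-0.01})$. Let $\mathbb E'$ be expectation over the other values, reweighted in proportion to $\psi(zc_*)=\Theta(1)$.

By (12), $R=R_0-R_1z$ on these values, with $R_0=\Theta(\varrho)$. The equation $g(c_*)=0$ gives $\mathbb E'R=O(k^{-0.01})$, so $R_1=\Theta(\varrho)$. The function $K(z)=z^q/\psi(zc_*)$ has derivative $\Omega(1)$ on this range. Hence
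$$\mathbb E'[KR]=-R_1\mathrm{Cov}'(K,z)+O(k^{-0.01})\le-\Omega(\varrho)\,\mathrm{Var}'(z)+O(k^{-0.01}).$$
Finally $\mathrm{Var}'(z)=\Omega(1/s)$, since $C_pz\le0.4$ with probability $\Omega(1)$ and $C_pz\ge1$ with probability $\Omega(1/s)$. This proves the claim.

Put $L=s\log k/\varrho$. For $a\ge L\sigma$, (13) now gives $\Delta a\le-\Omega(\eta\kappa\varrho/s)\,a^q$. So $a$ decreases to $L\sigma$ within $o(T)$ steps and then stays below $2L\sigma$.

A step from above $\sigma$ stays positive, and the steps from $a\le\sigma$ have total length $O(\eta T\kappa\sigma^q)=\tilde O(\sigma)$. Hence $a\ge-\tilde O(\sigma)$.

### D.6 Conclusion and proof of Corollary 1

An unmatched score is governed first by D.2, then possibly by D.5, then possibly by D.4. A noise correlation is governed by D.1, then possibly by D.4. All of these stay below $2k^4\sigma$ in absolute value. Matched scores stay in $[\sigma,2]$ by D.2 and D.3. This closes the induction (9).

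Every $c_j$ has settled by time $T/2$. By D.4 and D.5, all other scores are $\tilde O(\sigma)$ at time $T$. This proves part 2. ∎

*Proof of Corollary 1.* Call $j$ *contested* if some kernel holds tickets for both $j$ and another feature. This has probability at most $2kn(\log^2k/n)^2=2\log^4k/m$.

Suppose $j$ is not contested. By Lemma 2(i), each $r\in\mathcal M_j$ holds a ticket for $j$, and so holds no other. Matched pairs are tickets, so such an $r$ is matched to no other feature. This gives (b). The top entry of column $j$ is also the top entry of its row, so the greedy rule accepts it. Thus $\pi(j)\in\mathcal M_j$, which gives (a) and (c). For $m\ge k\log^5k$, take a union bound over $j$. ∎

## E Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The columns of the initial score matrix are independent. Choose $x$ with $Q(x)=1/n$. By (3), with probability $(1-O(1/n))^{n-1}=\Omega(1)$, a column has one entry above $\sigma x$ and all others below $(1-\delta)\sigma x$. In that case $\mathcal M_j$ is a singleton.

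So $\Omega(k)$ of the sets are singletons, except with probability $e^{-\Omega(k)}$. Given which sets these are, their elements are independent and uniform in $[n]$. They are all distinct with probability at most $e^{-\Omega(k^2/n)}=e^{-\Omega(k/m)}$.

Otherwise $\mathcal M_i=\mathcal M_j=\{r\}$ for some $i\ne j$. Property (a) for $i$ requires $a_{ri}^{(T)}\ge1/\mathrm{polylog}(k)$. Property (b) for $j$ requires $a_{ri}^{(T)}\le\tilde O(k^{-1/2})$. These are incompatible. ∎

*Proof of Proposition 2.* Fix data satisfying Lemma 1. Properties (a) and (b) require, for some polylogarithmic $L\ge\log k/\varrho$, that all scores be at most $L$ while two different kernels have a score of at least $1/L$.

Without noise, each positive pre-activation $u$ is repeated on $C_p$ patches. By convexity, the corresponding bracket in (1) is at least
$$C_p(\tau_t-1)u\phi'(u)-\beta\phi(u)\ge\beta\big(u\phi'(u)-\phi(u)\big)=\beta(q-1)\phi(\min(u,\varrho)).$$
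So scores never decrease, and a score that reaches $1/L$ exceeds $L$ within $D=\tilde O(k/\eta)$ steps. Let $t(a)$ be the first time that a kernel with initial row $a$ has a score of at least $1/L$. It suffices to show that, with probability $1-o(1)$, no two kernels have finite times within $D$ of each other.

Below level $1/L$, each increment is a homogeneous polynomial of degree $2q-1$ in the positive scores. Its coefficients are nonnegative and nonincreasing in $t$. If $\max_ja_j\le\sigma\log k$, the first $2D+1$ steps multiply each positive score by at most $1+\varepsilon$, where $\varepsilon=\tilde O(\sigma^{2q-2})=\tilde O(k^{-4})$. Monotonicity of the update then gives
$$t((1+\varepsilon)a)\le t(a)-2D-1.$$

By Pinsker's inequality, the Gaussian vectors $a$ and $(1+\varepsilon)a$ in $\mathbb R^{2k}$ have total variation distance $O(\varepsilon\sqrt k)$. So for every $t_0$,
$$\Pr\big(t(a)\le t_0+D\big)\le\Pr\big(t(a)<t_0-D\big)+\tilde O(k^{-7/2}).$$
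Kernels evolve independently given the data. A union bound over at most $n^2\le k^3$ pairs finishes the proof. ∎
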